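\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Pair Counting Analysis of Maximal Matching Switching with Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cogill and Lall that compares
the average backlog of a combined input-output queued switch under maximal
matching scheduling with that of an output queued switch. As in their work,
arrivals are independent, Bernoulli, and uniform over the ports, the load is
below $1$, and the speedup is $s\ge 3$. The proof consists of counting two kinds
of pairs of cells, and it also gives a better constant: the ratio of the
backlogs is at most $(s-1)/(s-2)$. This bound equals $2$ at speedup $3$ and
tends to $1$ as the speedup grows. For large switches, the corresponding values
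of the original bound are $3\frac13$ and $2$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

A \emph{crossbar} switch moves cells from $N$ inputs to $N$ outputs in rounds,
and each port takes part in at most one transfer per round. During a time slot,
an input receives at most one new cell and an output releases at most one. Cells
that compete for a port must wait, and switch architectures differ in where the
waiting takes place.

In an output queued switch, every cell crosses to its output at the first
opportunity. This gives the smallest possible backlog, but it can take $N$
rounds in a single slot. A combined input-output queued (CIOQ) switch has
buffers on both sides of the crossbar and performs a fixed number $s$ of rounds
per slot, called the \emph{speedup}. An inexpensive way to schedule it is to use
a maximal matching in each round. Dai and Prabhakar \cite{Dai00} proved that
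this gives full throughput at speedup $2$.

Throughput does not determine backlog, and several papers compare the backlogs
of the two architectures. Chuang et al.\ \cite{Chuang99} showed that a more
elaborate scheduler reproduces output queueing exactly at speedup $2$. Backlog
bounds for maximal matching at speedup $2$ were given by Leonardi et al.\
\cite{Leonardi03} and Shah \cite{Shah03}. Our subject is the theorem of Cogill
and Lall \cite[Theorem 5]{Cogill06}. Write $J_{\text{MMs}}$ for the average
backlog under maximal matching with speedup $s$, and $J_{\text{OQ}}$ for the
average backlog under output queueing. For uniform IID Bernoulli traffic with
load $0<\lambda<1$, and for $s\ge3$ and $N\ge2$, they proved that
\begin{equation}
\label{eqn:original}
\frac{J_{\text{MMs}}}{J_{\text{OQ}}}
\le \frac{N}{N-1}\cdot\frac{2(s-1)^2+(s-1)}{(s-1)^2-1}
= \frac{N}{N-1}\left(2-\frac1s\right)\frac{s-1}{s-2}.
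\end{equation}
Their proof combines three quadratic functions with specially chosen weights and
linear terms. It checks the weights by a case analysis of the schedule, expands
the three drifts, and differentiates the resulting ratio to find the worst load.

Our aim is to prove (\ref{eqn:original}) without these calculations. Under the
same assumptions, we obtain it with the first two factors on the right removed.
We count pairs of competing cells, and charge the pairs that disappear during a
slot to the cells that are \emph{left behind}. A cell left at an input has lost
a competitor in each of the $s$ rounds, and a cell left at an output has lost
the cell that was served there. Cells that cross or depart need no separate
accounting, so there are no cases to distinguish and no second moments of the
schedule to estimate.

The two pair counts are familiar Lyapunov functions in another form, and summing
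their drifts is the standard method \cite{Meyn93}. Up to scaling and linear
terms, our second count is the function $h_3$ of \cite{Cogill06}. In the same
sense, our first count is the interference set function used for maximal
scheduling by Wu, Srikant and Perkins \cite{Wu07} and Neely \cite{Neely09}, and
for input queued switches by Gong et al.\ \cite{Gong19}. The idea of adding the
backlog of an input to the backlog for an output appears in \cite{Dai00}. What
we contribute is the charging argument, which lets these two functions be
combined in one line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}

\subsection{Maximal Matchings}

We say that two distinct cells \emph{conflict} if they have the same input or
the same destination, or both. A round of scheduling transfers a
\emph{matching}, that is, a set of cells in the input queues of which no two
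conflict. The matching is \emph{maximal} if no further cell in the input queues
can be added to it. In other words, every cell that stays in the input queues
during a round conflicts with some cell transferred in that round.

\subsection{The Switch Model}

We use the model of \cite{Cogill06}. The switch starts from any fixed state with
finitely many cells, and each slot $t=0,1,2,\ldots$ has three steps.
\begin{enumerate}
\item \emph{Transfers.} In each of $s$ rounds, a maximal matching is moved from
the input queues to the output queues.
\item \emph{Departures.} One cell leaves each nonempty output queue.
\item \emph{Arrivals.} Each input receives one new cell with probability
$\lambda$, where $0\le\lambda<1$, and the destination of this cell is uniform
over the $N$ outputs. The arrivals at different inputs are independent of each
other and of everything that has happened before.
\end{enumerate}
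The rule for choosing the maximal matchings may be randomized and may depend on
the past. An output queued switch differs only in the first step, where it
transfers all cells in the input queues.

Let $B(t)$ be the number of cells in the switch at the start of slot $t$. Since
$B(t)\le B(0)+Nt$, all counts considered below have finite expectations. The
average per-period backlog is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}E[B(t)].
\]
The cells present in slot $t$ after the departures and before the arrivals are
the \emph{survivors} of that slot. Let $u(t)$ and $v(t)$ be the expected numbers
of survivors in the input queues and in the output queues, respectively. Then
\begin{equation}
\label{eqn:backlog}
E[B(t+1)] = N\lambda+u(t)+v(t).
\end{equation}

We will use two properties of the arrivals in a slot. First, given the past,
each survivor shares its input with $\lambda$ new cells on average, and shares
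its destination with $\lambda$ new cells on average. Second, two new cells never
share an input, and the expected number of pairs of new cells that share a
destination is
\[
\kappa=\binom N2\frac{\lambda^2}{N}=\frac{(N-1)\lambda^2}{2}.
\]
Here and below, a pair is an unordered pair of distinct cells.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Main Result}

The argument has three parts: (i) an upper bound on $J_{\text{MMs}}$, (ii) the
value of $J_{\text{OQ}}$, and (iii) a comparison of the two. It is based on the
following quantities, both measured at the start of slot $t$:
\begin{align*}
p(t)&=\text{the expected number of conflicting pairs of cells in the input
queues},\\
q(t)&=\text{the expected number of pairs of cells in the whole switch that share
a destination}.
\end{align*}

\begin{lem}
\label{lem:pairs}
Under maximal matching scheduling with speedup $s$, for every $t\ge0$,
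\begin{align}
p(t+1)-p(t)&\le \kappa+2\lambda u(t)-s\,u(t), \label{eqn:p}\\
q(t+1)-q(t)&\le \kappa+\lambda\big(u(t)+v(t)\big)-v(t). \label{eqn:q}
\end{align}
\end{lem}

\begin{proof}
Both counts gain pairs only through arrivals. A new pair consists either of two
new cells or of a new cell and a survivor. By the two properties of the
arrivals, the expected gain is at most $\kappa+2\lambda u(t)$ for the first
count, and exactly $\kappa+\lambda(u(t)+v(t))$ for the second.

Now consider the losses. A survivor in an input queue stayed there during all
$s$ rounds. By maximality, it conflicts with a cell transferred in each round,
so it belongs to at least $s$ pairs lost from the first count. A survivor in an
output queue shares its destination with the cell that has just departed from
that queue, so it belongs to a pair lost from the second count. No lost pair is
charged twice, since only one of its two cells remains in the queues being
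counted. The expected losses are therefore at least $s\,u(t)$ and $v(t)$.
\end{proof}

The backlog bound follows by eliminating $u(t)$ between these inequalities.

\begin{thm}
\label{thm:upper}
In the model of Section 2.2, if $s>2\lambda$, then every maximal matching policy
satisfies
\[
J_{\text{MMs}}\le N\lambda+\left(1+\frac1{s-2\lambda}\right)
\frac{\kappa}{1-\lambda}.
\]
\end{thm}

\begin{proof}
Let $h(t)=q(t)+p(t)/(s-2\lambda)$. Dividing (\ref{eqn:p}) by $s-2\lambda$ and
adding (\ref{eqn:q}) gives
\[
h(t+1)-h(t)\le\left(1+\frac1{s-2\lambda}\right)\kappa
-(1-\lambda)\big(u(t)+v(t)\big).
\]
Averaging over $0\le t<T$ and using $h(T)\ge0$, we get
\[
\frac{1-\lambda}{T}\sum_{t=0}^{T-1}\big(u(t)+v(t)\big)
\le\left(1+\frac1{s-2\lambda}\right)\kappa+\frac{h(0)}{T}.
\]
Let $T\to\infty$ and apply (\ref{eqn:backlog}).
\end{proof}

We turn to the output queued switch. Its backlog is given by the classical
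Pollaczek--Khintchine formula, which is quoted for this purpose in
\cite{Cogill06}. A reader who accepts that formula can skip the next proof,
which derives it from the count already made.

\begin{lem}
\label{lem:oq}
In the model of Section 2.2, the output queued switch satisfies
\[
J_{\text{OQ}}=N\lambda+\frac{\kappa}{1-\lambda}.
\]
\end{lem}

\begin{proof}
Here $u(t)=0$, and the pairs lost from the second count are exactly those formed
by a survivor and the cell that departed from its queue. Hence
\[
q(t+1)-q(t)=\kappa-(1-\lambda)v(t).
\]
The lemma follows by averaging over $t$ and applying (\ref{eqn:backlog}),
provided that $q(t)$ is bounded.

To check this, fix an output. Let $Z(t)$ be the number of cells destined for it
at the start of slot $t$, and let $a(t)$ be the number that arrive for it in
slot $t$. Iterating $Z(t+1)=\max\{Z(t)-1,0\}+a(t)$ gives
\[
Z(t)\le Z(0)+1+\max_{0\le k\le t}W_k,
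\qquad W_k=\sum_{m=t-k}^{t-1}\big(a(m)-1\big),
\]
where $W_0=0$. The $a(m)$ are independent, lie in $[0,N]$, and have mean
$\lambda$. Thus $W_k\le Nk$, and Hoeffding's inequality \cite{Hoeffding63} gives
$\Pr(W_k>0)\le e^{-ck}$ with $c=2(1-\lambda)^2/N^2$. The second moment of
$\max_kW_k$ is therefore at most $\sum_{k\ge1}(Nk)^2e^{-ck}<\infty$. So
$E[Z(t)^2]$ is bounded in $t$ for each output, and hence so is $q(t)$.
\end{proof}

The ratio can now be read off.

\begin{thm}
\label{thm:ratio}
In the model of Section 2.2, for every $N$, every load $0<\lambda<1$, and every
maximal matching policy with speedup $s\ge3$,
\[
\frac{J_{\text{MMs}}}{J_{\text{OQ}}}\le 1+\frac1{s-2\lambda}\le\frac{s-1}{s-2}.
\]
In particular, \eqref{eqn:original} holds for all $N\ge2$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:upper} and Lemma \ref{lem:oq},
\begin{equation}
\label{eqn:excess}
J_{\text{MMs}}-J_{\text{OQ}}\le\frac{\kappa}{(s-2\lambda)(1-\lambda)}
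\le\frac{J_{\text{OQ}}}{s-2\lambda}.
\end{equation}
Divide by $J_{\text{OQ}}>0$. The last claim holds because $N/(N-1)$ and $2-1/s$
both exceed $1$.
\end{proof}

Cogill and Lall also give a bound on the backlog at each load
\cite[Theorem 3]{Cogill06}, and this follows as well. With their constants
substituted, it states that for $s\ge3$,
\[
J_{\text{MMs}}-J_{\text{OQ}}\le
\frac{\kappa/s+\frac12N\lambda(s+1-2\lambda)}{(s-2)(1-\lambda)}.
\]
Since $s+1-2\lambda\ge\lambda$, the numerator is at least $\kappa$, so the bound
is implied by the first inequality in (\ref{eqn:excess}). Table \ref{tab:values}
compares the two bounds on the ratio.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
$s$ & $3$ & $4$ & $5$ & $8$ & $15$\\ \hline
Bound (\ref{eqn:original}), $N=128$ & $3.36$ & $2.65$ & $2.42$ & $2.20$ &
$2.10$\\ \hline
Theorem \ref{thm:ratio}, any $N$ & $2$ & $3/2$ & $4/3$ & $7/6$ & $14/13$\\
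\hline
\end{tabular}
\caption{Upper bounds on $J_{\text{MMs}}/J_{\text{OQ}}$ under uniform IID
Bernoulli traffic with $0<\lambda<1$.}
\label{tab:values}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}

Two counts of pairs of cells recover both backlog bounds of Cogill and Lall with
smaller constants. Under uniform IID Bernoulli traffic with load below $1$, any
maximal matching policy with speedup $s\ge3$ is within a factor $(s-1)/(s-2)$ of
output queueing. Theorem \ref{thm:upper} also applies at speedup $2$, but there
its factor grows without bound as $\lambda\to1$, so it gives no ratio that is
uniform in the load. The proof uses the independence of the arrivals from the
past, and we have not treated traffic that is correlated in time.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
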